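\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\clA}{\overline{\mathcal A}}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Primal criteria for the duality of robust sums\\ of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust sum of a family of closed convex functions is the supremum of its finite partial sums. Dinh, Goberna and Volle proved that its minimization enjoys stable strong duality exactly when a union $\A$ of sums of conjugate epigraphs is closed and convex. We decide this condition from the functions themselves. For every real-valued robust sum on $\R^n$ we characterize stable strong duality without conjugates, closures or $\varepsilon$-subdifferentials. On any locally convex space, under regularity assumptions on the terms that take negative values, we prove that the closure of $\A$ is convex if and only if a scalar inequality on jumps of directional derivatives holds. We also give sharp bounds when the inequality fails, and a criterion for stable zero duality gap that applies to non-convex $\A$.
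\end{abstract}

\noindent\textbf{Keywords} Robust sum $\cdot$ Optimistic dual $\cdot$ Strong duality $\cdot$ Zero duality gap $\cdot$ Sets of subsums

\noindent\textbf{Mathematics Subject Classification} 90C46 $\cdot$ 49N15 $\cdot$ 46N10

\section{Introduction}

Let $X$ be a locally convex Hausdorff space, and let $(f_i)_{i\in I}$ be a family in the set $\Gamma(X)$ of proper lower semicontinuous (lsc) convex functions on $X$. Write $\F(I)$ for the collection of non-empty finite subsets of $I$. The \emph{robust sum}
\[
f:=\sup_{J\in\F(I)}\sum_{i\in J}f_i ,
\]
which we always assume proper, was introduced by Dinh, Goberna and Volle \cite{DGV1} as the worst case of a finite sum whose index set is uncertain. Each $x^*\in X^*$ gives a primal problem and its optimistic dual:
\begin{align*}
(\mathrm{RP}_{x^*})\quad&\inf_{x\in X}\,[f(x)-\ip{x^*}{x}],\\
(\mathrm{RD}_{x^*})\quad&\sup\Big\{-\sum_{i\in J}f_i^*(x_i^*):\ J\in\F(I),\ \sum_{i\in J}x_i^*=x^*\Big\}.
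\end{align*}
There is \emph{zero duality gap} at $x^*$ if the two values agree, and \emph{strong duality} if moreover the dual value is attained. A property is \emph{stable} if it holds for all $x^*$. Put
\[
\A:=\bigcup_{J\in\F(I)}\sum_{i\in J}\epi f_i^* .
\]
By \cite[Theorem 6.1]{DGV1}, strong duality holds at $x^*$ if and only if $\A$ and its $w^*$-closed convex hull have the same intersection with $\{x^*\}\times\R$. Thus stable strong duality means that $\A$ is closed and convex \cite[Corollary 6.1]{DGV1}. This leaves open which families have these two properties.

As a first example, take $x^2/2$ together with $\theta x,\theta^2x,\dots$ on $\R$, where $0<\theta<1$. The set $\A$ is never convex, so the stable zero duality gap theorem \cite[Theorem 7.1]{DGV1} does not apply. Yet stable zero duality gap holds precisely for $\theta\ge1/2$. As a second example, take $(x-k)^+$, $x-k$ and $\theta(x-k)$ for $k=1,2,\dots$, where $\theta>0$. Here stable strong duality holds precisely for $\theta\le2$.

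Our purpose is to find the conditions behind such thresholds. There are two. The first involves the jump $\Delta f(x;d):=f'(x;d)+f'(x;-d)$. It requires
\begin{equation}\label{K}
\Delta f(x;d)\ \ge\ \sum_{i\in S}|\ip{\nabla f_i(x)}{d}|+\min_{i\in S}|\ip{\nabla f_i(x)}{d}|\tag{K}
\end{equation}
for every non-empty finite set $S$ of sign-changing terms that vanish at $x$. The second is:
\begin{itemize}
\item[(F)] For every $x^*\in\dom f^*$ and every minimizing sequence $(x_k)$ of $(\mathrm{RP}_{x^*})$, only finitely many $i$ satisfy $\liminf_k f_i(x_k)>0$.
\end{itemize}

The main result, Theorem \ref{Tmain}, characterizes stable strong duality in primal terms for all real-valued robust sums on $\R^n$. If some term is non-negative and the sign-changing terms are differentiable at their zeros, it reads
\[
\text{stable strong duality}\iff\text{(K) and (F)}.
\]
The role of (K) comes from Theorem \ref{TK}, which holds in every locally convex space and allows arbitrary non-negative terms, constraints included. It says that the closure of $\A$ is convex if and only if (K) holds, so this convexity can be tested on lines. These explicit criteria require hypotheses that \cite[Theorem 6.1]{DGV1} does not. Examples \ref{Efin}, \ref{Esmooth} and \ref{El2} show how they fail without finiteness, differentiability and finite dimension, respectively.

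The closest earlier work is \cite{DGV1} and its sequel \cite{DGV2}; constrained robust sums are treated in \cite{DGLV}. The general sufficient condition for convexity of $\A$ given in \cite{DGV1,DGV2} is that all terms be non-negative, in which case (K) is void. An exact subdifferential formula is deduced from strong duality in \cite[Corollary 4.3]{DGV2}. Theorem \ref{Tmain} identifies what must be added to that formula to recover stable strong duality. Calculus and duality for series and other infinite sums are developed in \cite{Zheng,LN,VZ,LV,HJV}, and duals with infinitely many variables are studied in \cite{HKL}. Here the optimistic dual is left unchanged. We know of no earlier criterion of the type (K) or (F). The idea of (K) comes from Kakeya's test for the subsums of a real series to fill an interval \cite{Kakeya,GP}.

Section 2 describes the closure of $\A$, and Section 3 determines when it is convex. Sections 4 and 5 characterize zero duality gap and strong duality. Section 6 treats non-negative terms on $\R^n$.

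\section{Some rules for affine minorants}

We identify $(x^*,r)\in X^*\times\R$ with the affine function $\ip{x^*}{\cdot}-r$, of \emph{slope} $x^*$. The $w^*$-topology becomes that of pointwise convergence, and $\epi h^*$ becomes the set $\M(h)$ of continuous affine minorants of $h$. So $\A\subset\M(f)$ consists of the sums $\sum_{i\in J}a_i$ with $J\in\F(I)$ and $a_i\in\M(f_i)$.

We call $a\in\M(h)$ \emph{tight} if $\inf(h-a)=0$, and \emph{tangent at $x$} if $a(x)=h(x)$. Strong duality is automatic outside $\dom f^*$. At $x^*\in\dom f^*$ it means that the tight minorant of $f$ with slope $x^*$ lies in $\A$.

Let $\varphi(x^*):=-\sup(\mathrm{RD}_{x^*})=\inf\{r:(x^*,r)\in\A\}$. Then $f^*\le\varphi$, and $\clA$ is the epigraph of the lsc hull $\overline\varphi$. We shall use the identity $f^+=\sum_{i\in I}f_i^+$ \cite[Lemma 2.2]{DGV1}. Part (a) of the next lemma is \cite[Lemmas 6.1 and 7.1]{DGV1}.

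\begin{lemma}\label{Lbasic}
(a) One has $\overline{\co}\,\A=\M(f)$. If all $f_i$ are non-negative, then $\A$ is convex.

(b) If a line $L$ meets $\dom f$, the restrictions to $L$ of the members of $\M(f)$ are dense in $\M(f|_L)$.
\end{lemma}

\begin{proof}
Let $B$ be a convex set of continuous affine functions, stable under subtraction of positive constants, whose supremum $h$ is proper. The convex function $\psi(x^*):=\inf\{r:(x^*,r)\in B\}$ has conjugate $h$. Hence $h^*=\overline\psi$, that is, $\overline B=\M(h)$. Apply this to $\co\A$ and to the restrictions in (b). For non-negative terms, $0\in\M(f_i)$ for all $i$, so $\A$ is a directed union of convex sets.
\end{proof}

The following is a standard density fact of Br\o ndsted--Rockafellar type.

\begin{lemma}\label{Ldense}
If $X$ is a Banach space and all tangent minorants of $f$ lie in $\clA$, then $\clA=\M(f)$.
\end{lemma}

\begin{proof}
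Let $x^*\in\dom f^*$, $\psi:=f-x^*$ and $\varepsilon>0$. Ekeland's principle gives a point $x$ that minimizes $\psi+\varepsilon\|\cdot\|+\varepsilon\|\cdot-x\|$. By the sum rule there is $e^*\in\partial\psi(x)$ with $\|e^*\|\le2\varepsilon$ and $\ip{e^*}{x}\le0$. Then $x^*+e^*\in\partial f(x)$ and
\[
f^*(x^*+e^*)=\ip{e^*}{x}-\psi(x)\le f^*(x^*).
\]
So $(x^*+e^*,r)\in\clA$ for all $r\ge f^*(x^*)$. Let $\varepsilon\downarrow0$.
\end{proof}

Consider now the hypothesis:
\begin{itemize}
\item[(H1)] $I$ is the disjoint union of $P\ne\emptyset$ and $Q$, where $f_i\ge0$ for $i\in P$, and $q:=\sum_{i\in Q}f_i^+$ is real-valued and continuous.
\end{itemize}
Then $f=g+q$ with $g:=\sum_{i\in P}f_i$. Each $f_i$ with $i\in Q$ is real-valued and continuous, because it is convex and majorized by $q$. If $X$ is a Banach space and $f$ is real-valued, (H1) holds for any non-empty set $P$ of non-negative terms.

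A \emph{selection} is a family $(a_i)_{i\in Q}$ with $a_i\in\M(f_i)\cup\{0\}$. Since $a_i\le f_i^+$, its sum is defined pointwise in $[-\infty,+\infty[$. The identity $|a_i(x)|=2a_i^+(x)+a_i(2x_0-x)-2a_i(x_0)$ shows that if $\sum_{i\in Q}a_i(x_0)\ge-c$, then
\begin{equation}\label{bound}
\sum_{i\in Q}|a_i(x)|\le 2q(x)+q(2x_0-x)+2c,\qquad\forall x\in X.
\end{equation}
A \emph{decomposition} of an affine function $a$ is an identity $a=b+\sum_{i\in Q}a_i$ in which $b\in\M(g)$ and $(a_i)$ is a selection. The next lemma is an analogue for $\A$ of the sum formulas for series in \cite{Zheng,VZ}.

\begin{lemma}\label{Lclosure}
Assume (H1). For a continuous affine function $a$, the following are equivalent:\newline
$(i)$ $a\in\clA$.\newline
$(ii)$ There is a net of selections $(a_i^\nu)$ such that $a\le g+\liminf_\nu\sum_{i\in Q}a_i^\nu$ on $\dom f$.\newline
$(iii)$ $a$ has a decomposition.
\end{lemma}

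\begin{proof}
$[(i)\Rightarrow(ii)]$ Each member of $\A$ is majorized by $g$ plus the sum of a finitely supported selection.

$[(ii)\Rightarrow(iii)]$ Fix $x_0\in\dom f$. Eventually the selections satisfy \eqref{bound} with a common $c$. By Tychonoff's theorem we may pass to a subnet along which $a_i^\nu\to a_i$ pointwise for every $i$. The limits are affine and satisfy \eqref{bound}, so they and their sum are continuous. They form a selection because $\M(f_i)\cup\{0\}$ is closed. For finite $G\subset Q$ we get
\[
a\le g+\sum_{i\in G}a_i+\sum_{i\in Q\setminus G}f_i^+\quad\text{on }\dom f=\dom g .
\]
Letting $G$ increase gives $b:=a-\sum_{i\in Q}a_i\le g$.

$[(iii)\Rightarrow(i)]$ Lemma \ref{Lbasic}(a), applied to $(f_i)_{i\in P}$, shows that $b+\sum_{i\in G}a_i\in\clA$ for every finite $G\subset Q$. These functions converge pointwise to $a$.
\end{proof}

If $a$ is tangent to $f$ at $x$, then any decomposition of $a$ satisfies
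\begin{equation}\label{touch}
b(x)=g(x)\quad\text{and}\quad a_i(x)=f_i^+(x),\quad\forall i\in Q.
\end{equation}

\section{Convexity of the closure of $\A$}

In this section we assume (H1) and
\begin{itemize}
\item[(H2)] Each $f_i$ with $i\in Q$ is G\^ateaux differentiable at its zeros.
\end{itemize}
Put $Z(x):=\{i\in Q:f_i(x)=0\}$, and $f^S:=\sum_{i\in I\setminus S}f_i^+$ for $S\subset Q$. A triple $(x,d,S)$ is \emph{admissible} if $x\pm td\in\dom f$ for some $t>0$, and $S$ is a non-empty finite subset of $Z(x)$. With $\alpha_i:=\ip{\nabla f_i(x)}{d}$, its \emph{defect} is
\[
D(x,d,S):=\sum_{i\in S}|\alpha_i|+\min_{i\in S}|\alpha_i|-\Delta f(x;d)
=\min_{i\in S}|\alpha_i|-\Delta f^S(x;d).
\]
The precise meaning of (K) is that $D\le0$ on all admissible triples.

Let $E(x)\subset\partial f(x)$ be the closed set of slopes of those members of $\clA$ that are tangent to $f$ at $x$.

\begin{lemma}\label{Lgap}
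If $D(x,d,S)>0$, then $[-f'(x;-d),f'(x;d)]$ contains an open interval of length $D(x,d,S)$ that is disjoint from $\ip{E(x)}{d}$.
\end{lemma}

\begin{proof}
Set $\beta:=-(f^S)'(x;-d)$, $w:=\Delta f^S(x;d)$ and $\mu:=\min_{i\in S}|\alpha_i|$. Let $a\in\clA$ be tangent at $x$, with slope $x^*$, and decompose it. By \eqref{touch}, each $a_i$ with $i\in S$ has slope $0$ or $\nabla f_i(x)$, and $a-\sum_{i\in S}a_i$ is a minorant of $f^S$ tangent at $x$. Hence
\[
\ip{x^*}{d}\in[\beta,\beta+w]+\sum_{i\in J}\alpha_i\quad\text{for some }J\subset S.
\]
The least subsum is $s:=\sum_{i\in S}\min\{\alpha_i,0\}$, and every other one is at least $s+\mu$. So $\ip{x^*}{d}$ avoids $]\beta+s+w,\beta+s+\mu[$. This interval has length $\mu-w$ and lies in
\[
\Big[\beta+s,\ \beta+s+w+\sum_{i\in S}|\alpha_i|\Big]=[-f'(x;-d),f'(x;d)].\qedhere
\]
\end{proof}

For the converse we need Kakeya's greedy argument \cite{Kakeya}.

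\begin{lemma}\label{LKakeya}
Let $(\alpha_i)$ be a summable family of non-zero reals, and let $A$ be the compact set of all its subsums. If $\gamma\ge0$ and $|\alpha_j|\le\gamma+\sum_{|\alpha_i|<|\alpha_j|}|\alpha_i|$ for all $j$, then $A+[0,\gamma]$ is an interval.
\end{lemma}

\begin{proof}
Changing signs only translates $A$, so let $\alpha_1\ge\alpha_2\ge\dots>0$. Given $r_0\in[0,\gamma+\sum_i\alpha_i]$, put $r_k:=r_{k-1}-\alpha_k$ if this is non-negative, and $r_k:=r_{k-1}$ otherwise. By induction $0\le r_k\le\gamma+\sum_{i>k}\alpha_i$. Hence $r_0\in A+[0,\gamma]$.
\end{proof}

In the next three lemmas, $X$ is the Euclidean space $\R^n$, $\inte\dom f\ne\emptyset$, and $\delta\in[0,+\infty[$ satisfies
\begin{equation}\label{delta}
D(x,d,S)\le\delta\|d\|\quad\text{for all admissible triples}.
\end{equation}
We work at a point where $f$ is subdifferentiable, which we take to be the origin. Write
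\[
Z:=Z(0),\qquad v_i:=\nabla f_i(0)\ \ (i\in Z),\qquad u:=f^Z,\qquad C:=\partial u(0).
\]
Since $\sum_{i\in Z}\ip{v_i}{\cdot}^+\le q$, we have $\sum_{i\in Z}\|v_i\|<\infty$. For each of the countably many lines $\ell$ spanned by the non-zero $v_i$, choose a unit vector $e_\ell\in\ell$. Put $Z_\ell:=\{i\in Z:v_i\in\ell\setminus\{0\}\}$ and
\[
c_\ell:=\sup_{j\in Z_\ell}\Big(\|v_j\|-\delta-\sum_{i\in Z_\ell,\ \|v_i\|<\|v_j\|}\|v_i\|\Big)^+ .
\]

\begin{lemma}\label{Llocal}
One has $\partial f(0)\subset C+\sum_{i\in Z}[0,1]v_i$. Moreover, $C+\sum_{i\in J}v_i\subset E(0)$ for every $J\subset Z$.
\end{lemma}

\begin{proof}
Apply Lemmas \ref{Lbasic}(a) and \ref{Lclosure} to the non-negative family $(f_i^+)_{i\in I}$. Every minorant of $f$ tangent at $0$ is then a sum of minorants of $g$ and of the $f_i^+$, $i\in Q$, all tangent at $0$. Since $\partial f_i^+(0)=[0,1]v_i$ for $i\in Z$, the first inclusion follows.

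Likewise, for $c\in C$ we can write $u(0)+\ip{c}{\cdot}=b+\sum_{i\in Q\setminus Z}a_i$, with $b\in\M(g)$ and $a_i\in\M(f_i^+)$ tangent at $0$. For $i\in Q\setminus Z$, the function $f_i^+$ agrees near $0$ either with $f_i$ or with $0$. By convexity, $a_i\in\M(f_i)\cup\{0\}$. Put $a_i:=\ip{v_i}{\cdot}$ for $i\in J$ and $a_i:=0$ for $i\in Z\setminus J$. This gives a decomposition of $f(0)+\ip{c+\sum_{i\in J}v_i}{\cdot}$.
\end{proof}

The main step turns the one-dimensional inequalities \eqref{delta}, at points near the origin, into Minkowski summands of $C$. Its last part follows the classical idea of recognizing summands by their edges \cite[Section 3.2]{Schneider}.

\begin{lemma}\label{Lsummand}
For every finite set $\Lambda$ of the above lines there is a set $C_\Lambda$ such that $C=C_\Lambda+\sum_{\ell\in\Lambda}[0,c_\ell]e_\ell$.
\end{lemma}

\begin{proof}
Let $\Omega:=\bigcup_{t>0}t\inte\dom f$, an open convex cone. By Lemma \ref{Llocal}, $C\neq\emptyset$. So $h:=u'(0;\cdot)$ is finite and convex on $\Omega$. Moreover,
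\[
C=\{c:\ip{c}{\cdot}\le h\text{ on }\Omega\},
\]
because a subgradient inequality valid on $\inte\dom u$ extends to $\dom u$ by convexity.

\emph{Step 1.} Fix $\ell$, $e:=e_\ell$ and $j\in Z_\ell$. Let $S$ be the finite set $\{i\in Z_\ell:\|v_i\|\ge\|v_j\|\}$, and let $k:=(f^S)'(0;\cdot)$. By dominated convergence,
\begin{equation}\label{kh}
k=h+\sum_{i\in Z\setminus S}\ip{v_i}{\cdot}^+\quad\text{on }\Omega.
\end{equation}
We claim that
\begin{equation}\label{blow}
\Delta k(y;e)\ge\|v_j\|-\delta,\qquad\forall y\in\Omega\cap e^\perp .
\end{equation}
Take $\eta>0$ with $y\pm2\eta e\in\Omega$. Then $t(y\pm2\eta e)\in\inte\dom f$ for small $t>0$. For $i\in S$, the convex functions $s\mapsto f_i(t(y+se))/t$ converge pointwise, as $t\downarrow0$, to the linear function $s\mapsto s\ip{v_i}{e}$. Hence their one-sided derivatives converge to $\ip{v_i}{e}=\pm\|v_i\|$ uniformly on $[-\eta,\eta]$. Also, for small $t$, the function $f_j$ vanishes at a point $z_t=t(y+s_te)$ with $|s_t|<\eta$.

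Put $S_t:=S\cap Z(z_t)$, which contains $j$. By \eqref{delta},
\[
\Delta f^{S_t}(z_t;e)\ge\min_{i\in S_t}|\ip{\nabla f_i(z_t)}{e}|-\delta\ge\|v_j\|-\delta-o(1).
\]
For $i\in S\setminus S_t$ we have $\Delta f_i^+(z_t;e)\le\Delta f_i(z_t;e)=o(1)$. So the same lower bound holds for $\Delta f^S(z_t;e)$. This number is the jump at $s_t$ of the derivative of the convex function
\[
W_t(s):=[f^S(t(y+se))-f^S(0)]/t .
\]
Therefore
\[
\frac{W_t(2\eta)-W_t(\eta)}{\eta}-\frac{W_t(-\eta)-W_t(-2\eta)}{\eta}\ge\|v_j\|-\delta-o(1).
\]
Since $W_t(s)\to k(y+se)$, letting $t\downarrow0$ and then $\eta\downarrow0$ proves \eqref{blow}.

\emph{Step 2.} Almost every $y\in\Omega\cap e^\perp$ has two properties, both void when $n=1$: it is orthogonal to no $v_i\notin\ell$, and $h|_{e^\perp}$ is differentiable at it. For such $y$, the first property and \eqref{kh} give
\[
\Delta k(y;e)=\Delta h(y;e)+\sum_{i\in Z_\ell\setminus S}\|v_i\|.
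\]
As $j$ is arbitrary and jumps are non-negative, \eqref{blow} yields $\Delta h(y;e)\ge c_\ell$. By the second property, $\partial h(y)$ is a segment parallel to $e$, and its length is at least $c_\ell$. Now $\partial h$ is locally bounded and has closed graph over $\Omega$. So $\partial h(y)$ contains a translate of $[0,c_\ell]e$ for every $y\in\Omega\cap e^\perp$. Thus
\begin{equation}\label{kink}
\Delta h(y;d)\ge c_\ell|\ip{e_\ell}{d}|,\qquad\forall y\in\Omega\cap e_\ell^\perp,\ \forall d\in\R^n .
\end{equation}

\emph{Step 3.} The support function of $T:=\sum_{\ell\in\Lambda}[0,c_\ell]e_\ell$ is $\sigma:=\sum_{\ell\in\Lambda}c_\ell\ip{e_\ell}{\cdot}^+$. Consider a segment in $\Omega$ that is transversal to the hyperplanes $e_\ell^\perp$, $\ell\in\Lambda$, and meets no two of them at the same point. On it, $h-\sigma$ is convex between the crossing points, and by \eqref{kink} its derivative has non-negative jumps at them. So $h-\sigma$ is convex on the segment. Such segments are dense, and by continuity $h-\sigma$ is convex on $\Omega$.

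Let $C_\Lambda:=\{c':\ip{c'}{\cdot}\le h-\sigma\text{ on }\Omega\}$. Clearly $C_\Lambda+T\subset C$. Conversely, each $c\in C$ satisfies
\[
\inf_{y\in\Omega}\max_{\tau\in T}\,[(h-\sigma)(y)+\ip{\tau-c}{y}]\ge0 .
\]
Since $T$ is compact and convex, the minimax theorem gives $\tau\in T$ with $c-\tau\in C_\Lambda$.
\end{proof}

We next use the Shapley--Folkman lemma \cite{Starr}: a point of a finite sum $\sum\co B_\ell$ in $\R^n$ is a sum of points $z_\ell\in\co B_\ell$, at most $n$ of which lie outside their $B_\ell$. The random rounding below goes back to Cassels \cite{Cassels}.

\begin{lemma}\label{Lround}
Every $x^*\in\partial f(0)$ satisfies $\dist(x^*,E(0))\le\sqrt n\,\delta/2$.
\end{lemma}

\begin{proof}
Let $A_\ell$ be the set of subsums of $(v_i)_{i\in Z_\ell}$, and let $B_\ell:=A_\ell+[0,c_\ell]e_\ell$, a compact subset of $\ell$. By Lemma \ref{LKakeya} with $\gamma=c_\ell+\delta$, the set $B_\ell+[0,\delta]e_\ell$ is a segment. So each point of $\co B_\ell$ lies between two points of $B_\ell$ that are at most $\delta$ apart.

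By Lemma \ref{Llocal}, $x^*=c+\sum_{i\in Z}\lambda_iv_i$ with $c\in C$ and $\lambda_i\in[0,1]$. For finite $\Lambda$, Lemma \ref{Lsummand} gives
\[
x^*_\Lambda:=c+\sum_{\ell\in\Lambda}\sum_{i\in Z_\ell}\lambda_iv_i=c'+\sum_{\ell\in\Lambda}z_\ell,
\qquad c'\in C_\Lambda,\quad z_\ell\in\co B_\ell .
\]
We may assume that at most $n$ of the $z_\ell$ lie outside $B_\ell$. Replace each of these, independently, by a random one of its two neighbours in $B_\ell$, with mean $z_\ell$. The expected squared norm of the total change is at most $n\delta^2/4$. Hence $x_\Lambda^*$ is within $\sqrt n\,\delta/2$ of
\[
C_\Lambda+\sum_{\ell\in\Lambda}B_\ell=C+\sum_{\ell\in\Lambda}A_\ell\subset E(0).
\]
Finally, $x_\Lambda^*\to x^*$ as $\Lambda$ increases.
\end{proof}

We can now return to a general space.

\begin{theorem}[Convexity criterion]\label{TK}
Let $X$ be a locally convex Hausdorff space, and assume (H1) and (H2). The following are equivalent:\newline
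$(i)$ $\clA$ is convex.\newline
$(ii)$ $f^*=\overline\varphi$.\newline
$(iii)$ Condition (K) holds.
\end{theorem}

\begin{proof}
By Lemma \ref{Lbasic}(a), both $(i)$ and $(ii)$ say that $\clA=\M(f)$.

$[(ii)\Rightarrow(iii)]$ Let $(x,d,S)$ be admissible, with $d\neq0$. The functions $t\mapsto f_i(x+td)$ satisfy (H1) and (H2), and by Lemma \ref{Lbasic}(b) they inherit $(ii)$. For this family the set $E(0)$ is therefore the whole interval $[-f'(x;-d),f'(x;d)]$. Lemma \ref{Lgap} gives $D(x,d,S)\le0$.

$[(iii)\Rightarrow(ii)]$ Let $a\in\M(f)$, and let $L$ be the affine hull of a non-empty finite subset of $\dom f$. The family restricted to $L$ satisfies (H1), (H2) and \eqref{delta} with $\delta=0$, and $\dom f$ has interior points relative to $L$. By Lemmas \ref{Lround} and \ref{Ldense}, the restricted family satisfies $(ii)$; this is trivial if $L$ is a point. So $a|_L$ has a decomposition.

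By the Hahn--Banach theorem, each non-zero $a_i$ in it extends to an affine minorant on $X$ of the continuous convex function $f_i$. We obtain a selection $(a_i^L)$ with $a\le g+\sum_{i\in Q}a_i^L$ on $L$. The subspaces $L$ are directed by inclusion and cover $\dom f$. Lemma \ref{Lclosure} now gives $a\in\clA$.
\end{proof}

When (K) fails, its defect measures how far $x^*$ must be moved to restore the equality $f^*=\overline\varphi$ while keeping a given primal solution.

\begin{theorem}[Quantitative version]\label{Tquant}
Let $X=\R^n$, let $f$ be real-valued, and assume (H1) and (H2). Let $\delta\in[0,+\infty]$ be the least constant in \eqref{delta}, and put
\[
\rho:=\sup\{\dist(x^*,E(x)):x\in\R^n,\ x^*\in\partial f(x)\}.
\]
Then $\delta/2\le\rho\le\sqrt n\,\delta/2$, and both constants are best possible.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{Lround}. Since $f$ is real-valued, $\ip{\partial f(x)}{d}=[-f'(x;-d),f'(x;d)]$. Choosing $x^*\in\partial f(x)$ with $\ip{x^*}{d}$ at the midpoint of the interval in Lemma \ref{Lgap} gives the lower bound. The family $\{0,x_1\}$ has $\delta=1$ and $\rho=1/2$. The family $\{0,x_1,\dots,x_n\}$ has $\delta=1$, $\partial f(0)=[0,1]^n$ and $E(0)=\{0,1\}^n$, so $\rho=\sqrt n/2$.
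\end{proof}

The finite families used here and below can be made infinite by adding null functions.

\begin{example}\label{Efin}
Theorem \ref{TK} fails if $q$ is not finite. On $\R$, take $f_0=0$ and $f_i(x)=x$ for $i\ge1$. Then $\dom f=\,]-\infty,0]$, admissible triples have $d=0$, and (K) holds. But $\A=\{0,1,2,\dots\}\times\R_+$ is closed and not convex.
\end{example}

\begin{example}\label{Esmooth}
Without (H2), convexity of $\clA$ does not follow even from stable strong duality on all hyperplanes. Let $n\ge2$, and write $|y|:=\sum_jy_j$ for $y\in\R^n_+$. Let $f_0,\dots,f_n$ be the support functions of
\[
K_0:=\{y\ge0:|y|\le1-\tfrac1n\},\qquad K_i:=\{y\ge0:y_i+|y|\ge1,\ |y|\le2\}.
\]
Then $\A=K\times\R_+$, where $K:=K_0+\sum_{i=1}^n(\{0\}\cup K_i)$ is a compact subset of the simplex $\Sigma:=\{y\ge0:|y|\le2n+1-\frac1n\}$.

Each $K_i$ with $i\geq1$ contains $\{y\ge0:1\le|y|\le2\}$, so $K$ contains all $y\in\Sigma$ with $|y|\ge1$. If $1-\frac1n<|y|<1$ and $y$ has a zero coordinate, then $y_i\ge|y|/(n-1)$ for some $i$, and $y\in K_i$. Thus $K$ contains the boundary of $\Sigma$. However, $(s,\dots,s)\notin K$ for $\frac{n-1}{n^2}<s<\frac1{n+1}$. So $\A$ is closed and not convex.

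Now let $H=\{x:\ip{w}{x}=\beta\}$, with $w\neq0$ and $\beta\ge0$. By the Hahn--Banach theorem, every affine minorant of $f|_H$ is the restriction of $\ip{y}{\cdot}-r$ for some $y\in\Sigma$ and $r\ge0$. Replacing $(y,r)$ by $(y+tw,r+t\beta)$ does not change this restriction. For a suitable $t\ge0$, the point $y+tw$ lies on the boundary of $\Sigma$, hence in $K$. So the family restricted to $H$ has stable strong duality.
\end{example}

\section{Zero duality gap}

By Theorem \ref{TK}, under (H1) and (H2) stable zero duality gap amounts to (K) together with lower semicontinuity of $\varphi$. The latter is automatic if one term in $P$ is, for instance, the indicator of a weakly compact convex set, or the squared norm of a reflexive space.

\begin{theorem}[Stable zero duality gap]\label{Tgap}
Assume (H1) and (H2). Suppose that, for some $i_0\in P$, the function $f_{i_0}^*$ is real-valued and continuous for the Mackey topology $\tau(X^*,X)$. The following are equivalent:\newline
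$(i)$ Stable zero duality gap holds.\newline
$(ii)$ Condition (K) holds.
\end{theorem}

\begin{proof}
By Theorem \ref{TK} it suffices to prove that $\varphi=\overline\varphi$. Let $\varphi_P$ be the function $\varphi$ of the family $(f_i)_{i\in P}$. It is convex, and $g^*\le\varphi_P\le f_{i_0}^*$. So it is real-valued and Mackey continuous, hence $w^*$-lsc. By Lemma \ref{Lbasic}(a), $\varphi_P=g^*$.

Let $(x^*,r)\in\clA$, with decomposition $(b^*,s)+\sum_{i\in Q}(x_i^*,r_i)$. We argue as in the Orlicz--Pettis theorem. By \eqref{bound}, the map $x\mapsto(\ip{x_i^*}{x})_{i\in Q}$ is linear and continuous from $X$ to $\ell^1(Q)$. By Schur's theorem it sends weakly compact sets to norm compact sets, whose tails are uniformly small. So $\sum_{i\in Q}x_i^*$ converges in the Mackey topology. For finite $G\subset Q$,
\[
\varphi(x^*)\le\varphi_P\Big(x^*-\sum_{i\in G}x_i^*\Big)+\sum_{i\in G}r_i .
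\]
As $G$ increases, the right-hand side tends to $g^*(b^*)+\sum_{i\in Q}r_i\le r$.
\end{proof}

\begin{example}
Let $f_0(x)=x^2/2$ and $f_i(x)=\theta^ix$ for $i\ge1$, with $0<\theta<1$. The set $\A\cap(\R\times\{0\})$ is countably infinite, so $\A$ is not convex. Only $x=0$ occurs in (K). Among the sets $S$ with largest element $k$, the defect is greatest for $S=\{1,\dots,k\}$, where $D(0,1,S)=\theta^k(1-2\theta)/(1-\theta)$. Hence stable zero duality gap holds if and only if $\theta\ge1/2$.
\end{example}

\section{Strong duality}

Theorem \ref{TK} removes the convex hull from \cite[Theorem 6.1 and Corollary 6.1]{DGV1}.

\begin{corollary}
Assume (H1) and (H2). Stable strong duality holds if and only if $\A$ is closed and (K) holds. Under (K), strong duality holds at $x^*$ if and only if $\A$ and $\clA$ have the same intersection with $\{x^*\}\times\R$.
\end{corollary}

We now eliminate the closedness condition. Put $I_+(x):=\{i\in I:f_i(x)>0\}$ and
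\[
\Pi(x):=\bigcup\Big\{\sum_{i\in J}\partial f_i(x):\ J\in\F(I),\ \sum_{i\in J}f_i(x)=f(x)\Big\}.
\]
This is the set of slopes of the members of $\A$ tangent to $f$ at $x$. So $\partial f=\Pi$ means that strong duality holds whenever $(\mathrm{RP}_{x^*})$ has an optimal solution; compare \cite[Theorem 4.1]{DGV2}. From now on, (H2) refers to the set $Q$ of all terms that take a negative value.

\begin{lemma}\label{LBaire}
Let $X$ be a Banach space, and let $(u_i)\subset\Gamma(X)$ be such that $\{i:u_i(x)>0\}$ is finite for each $x$. Then every point has a neighbourhood on which all but finitely many $u_i$ are non-positive.
\end{lemma}

\begin{proof}
Otherwise there are points $x_k\to x$ and distinct indices $i_k$ with $u_{i_k}(x_k)>0$. The closed convex sets $V_N:=\{y:u_{i_k}(y)\le0\text{ for all }k\ge N\}$ increase and cover $X$. By Baire's theorem some $V_N$ has an interior point $z$. After enlarging $N$ we also have $2x-z\in V_N$. Then $x\in\inte V_N$, although $x_k\notin V_N$ for $k\ge N$. This is a contradiction.
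\end{proof}

\begin{theorem}[Strong duality for solvable problems]\label{Ttotal}
Let $X$ be a Banach space, let $f$ be real-valued, and let $f_{i_0}\ge0$ for some $i_0$. The following are equivalent:\newline
$(i)$ $\partial f=\Pi$.\newline
$(ii)$ $\Pi(x)$ is non-empty and convex for every $x$.\newline
$(iii)$ $I_+(x)$ is finite for every $x$, and $\clA$ is convex.\newline
Under (H2) they are also equivalent to:\newline
$(iv)$ $I_+(x)$ is finite for every $x$, and (K) holds.
\end{theorem}

\begin{proof}
All the functions are continuous, and $f=\sum_{i\in I}f_i^+$. In particular, $\Pi(x)\ne\emptyset$ if and only if $I_+(x)$ is finite. So $(i)$ implies $(ii)$ and, by Lemma \ref{Ldense}, also $(iii)$. The equivalence of $(iii)$ and $(iv)$ is Theorem \ref{TK}.

$[(ii)\Rightarrow(i)]$ By Lemma \ref{LBaire}, $f=\sum_{i\in G}f_i^+$ near $x$ for some finite $G\ni i_0$. Let $G_i$ be $\partial f_i(x)$, $\partial f_i(x)\cup\{0\}$ or $\{0\}$, according as $f_i(x)$ is positive, zero or negative. The sum and maximum rules give $\partial f(x)=\co\sum_{i\in G}G_i$. Since $G_{i_0}=\partial f_{i_0}(x)$, we have $\sum_{i\in G}G_i\subset\Pi(x)$. Hence $\partial f(x)\subset\Pi(x)$.

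$[(iii)\Rightarrow(i)]$ A minorant $a$ tangent at $x$ lies in $\clA$. Decompose it with $P=\{i_0\}$. By Lemma \ref{LBaire}, all but finitely many $f_i^+$ vanish near $x$, and for these $a_i=0$ by \eqref{touch}. So $a\in\A$.
\end{proof}

Condition (F) handles the problems whose infimum is not attained.

\begin{lemma}\label{Lfinite}
Let $u_i:\R^n\to\R$ be convex functions, all but finitely many non-negative, whose sum $u$ is real-valued. Suppose that (F) holds with $u_i$ and $u$ in place of $f_i$ and $f$. Let $a_i\le u_i$ be pointwise summable affine functions whose sum $a$ is a tight minorant of $u$. Then $a_i=0$ for all but finitely many $i$.
\end{lemma}

\begin{proof}
We use induction on $n$. Suppose first that $u(\bar x)=a(\bar x)$ for some $\bar x$, as is the case when $n=0$. Every point $x$ minimizes some linear perturbation of $u$. Applying (F) to constant sequences shows that each set $\{i:u_i(x)>0\}$ is finite. By Lemma \ref{LBaire}, all but finitely many $u_i$ vanish near $\bar x$. Since $a_i(\bar x)=u_i(\bar x)$ for all $i$, the corresponding $a_i$ are null.

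Otherwise $u-a$ has unbounded sublevel sets, so it is non-increasing in some direction $d\ne0$ \cite[Section 8]{Rock}. As $0\le u_i-a_i\le u-a$, each convex function $u_i-a_i$ is also non-increasing in that direction. Put $\theta_i:=a_i(d)-a_i(0)$ and $\theta:=\sum_i\theta_i$. If $u_i\ge0$, then $0\le u_i(td)\le u_i(0)+t\theta_i$ for all $t\geq0$, so $\theta_i\ge0$.

Enumerate the countable set $\{i:\theta_i>0\}$, and let $(x_k)$ be a minimizing sequence for $u-a$. Choose $t_k\ge0$ such that $a_i(x_k+t_kd)\ge1$ for the first $k$ of these indices. The sequence $(x_k+t_kd)$ is still minimizing, so by (F) the set is finite. Thus $\theta_i=0$ for all but finitely many $i$.

On $H:=d^\perp$ define the convex functions
\[
\tilde u_i(y):=\lim_{t\to+\infty}[u_i(y+td)-t\theta_i].
\]
They satisfy $a_i\le\tilde u_i\le u_i$ on $H$, and all but finitely many are non-negative. By dominated convergence, $u(y+td)-t\theta$ decreases to $\tilde u(y):=\sum_i\tilde u_i(y)$. In particular, $a|_H$ is a tight minorant of $\tilde u$.

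It remains to check (F) for $(\tilde u_i)$. Let $y^*$ be linear on $H$, with $\tilde u-y^*$ bounded below, and let $(y_k)$ be a minimizing sequence. Extend $y^*$ by $\ip{y^*}{d}:=\theta$. Then $\inf(u-y^*)=\inf_H(\tilde u-y^*)$, and $(y_k+t_kd)$ is minimizing for $u-y^*$ if the $t_k$ are large enough. Moreover, $u_i(y_k+t_kd)\ge\tilde u_i(y_k)$ whenever $\theta_i=0$. So (F) passes to $(\tilde u_i)$.

By induction, all but finitely many $i$ satisfy both $a_i|_H=0$ and $\theta_i=0$, that is, $a_i=0$.
\end{proof}

Since $J=\emptyset$ is excluded from the dual, the slope $x^*=0$ may need a separate condition:
\begin{equation}\label{zero}
-\infty<\inf f\le0\ \Longrightarrow\ \inf\sum_{i\in J}f_i=\inf f\ \text{ for some }J\in\F(I).
\end{equation}
It holds automatically if some $f_i$ is non-negative.

\begin{theorem}[Stable strong duality]\label{Tmain}
Let $X=\R^n$ and let $f$ be real-valued. The following are equivalent:\newline
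$(i)$ Stable strong duality holds, that is, $\A$ is closed and convex.\newline
$(ii)$ Conditions (F) and \eqref{zero} hold, and $\partial f=\Pi$.\newline
If some $f_i$ is non-negative, they are equivalent to:\newline
$(iii)$ Condition (F) holds, and $\Pi(x)$ is convex for every $x$.\newline
If moreover (H2) holds, they are equivalent to:\newline
$(iv)$ Conditions (F) and (K) hold.
\end{theorem}

\begin{proof}
$[(i)\Rightarrow(ii)]$ Clearly $\partial f=\Pi$. Each tight minorant $a$ satisfies $a\le\sum_{j\in J}f_j\le f$ for some $J\in\F(I)$. Taking $a$ constant gives \eqref{zero}. For $i\notin J$ we have $f_i\le f-\sum_{j\in J}f_j\le f-a$. The last function tends to $0$ along minimizing sequences, so (F) holds.

$[(ii)\Rightarrow(i)]$ Let $a$ be a tight minorant of $f$. By Lemma \ref{Ldense}, $a\in\clA$. Adjoin a null function to the family. The enlarged family satisfies (H1) with $Q=I$, and its set $\A$ contains the original one. Lemma \ref{Lclosure} therefore gives
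\[
a=b+\sum_{i\in I}a_i,\qquad a_i\in\M(f_i)\cup\{0\},
\]
where $b\le0$ is a constant.

Only finitely many $a_i$ are non-zero. Indeed, if $f(x_0)<0$ for some $x_0$, each non-zero $a_i$ satisfies $a_i(x_0)\le f_i(x_0)\le f(x_0)$, and the claim follows from summability. If $f\ge0$, then $f=\sum_{i\in I}f_i^+$, and Lemma \ref{Lfinite} applies to the $f_i^+$ together with the null function.

If some $a_i$ is non-zero, we absorb $b$ into it and get $a\in\A$. Otherwise $a=b=\inf f\le0$. By \eqref{zero}, $a$ minorizes some finite sum $\sum_{i\in J}f_i$. Fenchel's duality theorem for real-valued convex functions again gives $a\in\A$.

Finally, (F) applied to constant sequences shows that every $I_+(x)$ is finite. So the equivalence of $(ii)$, $(iii)$ and $(iv)$ follows from Theorem \ref{Ttotal}.
\end{proof}

\begin{example}
Consider $(x-k)^+$, $x-k$ and $\theta(x-k)$ for $k\ge1$, with $\theta>0$. The robust sum grows superlinearly at $+\infty$, so minimizing sequences are bounded above and (F) holds. At $x=k$ the jump is $2+\theta$. Condition (K) asks that it be at least each of $2$, $2\theta$ and $1+\theta+\min\{1,\theta\}$. Hence stable strong duality holds if and only if $\theta\le2$.
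\end{example}

\begin{example}
Condition (F) cannot be weakened to finiteness of the sets $I_+(x)$. For $f_i(x)=2^{-i}(x-i)^+$, $i\ge1$, these sets are finite, and $\partial f=\Pi$ by Theorem \ref{Ttotal}. But $f(x)-x$ decreases to $-2$ as $x\to+\infty$, so (F) fails at $x^*=1$.
\end{example}

\begin{example}\label{El2}
Theorem \ref{Tmain} fails in $\ell^2$. Take $f_0(x)=\sum_{i\ge1}2^{-i}(x_i-2)^2$ and $f_i(x)=(x_i-1)^+$ for $i\ge1$. Then $f$ is real-valued and (K) is void. We have $f(x)-\ip{x^*}{x}=\sum_{i\geq1}\psi_i(x_i)$, where
\[
\psi_i(t):=2^{-i}(t-2)^2+(t-1)^+-x_i^*t .
\]
Along any minimizing sequence, the $i$-th coordinate tends to the minimizer of the strongly convex function $\psi_i$. This minimizer is at most $1$ as soon as $2^{1-i}+x_i^*\le1$, hence for all large $i$. So (F) holds. Yet $\inf f=\sum_{i\geq1}2^{-i}=1$, while $\inf\sum_{i\in J}f_i\le\sum_{i\in J\setminus\{0\}}2^{-i}<1$ for every finite $J$. Strong duality thus fails at $x^*=0$.
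\end{example}

\section{Duality for sums of non-negative functions on $\R^n$}

For non-negative terms on $\R^n$, \cite[Corollary 3.3]{DGV2} gives zero duality gap on the relative interior of $\dom\varphi=\bigcup_{J}\sum_{i\in J}\dom f_i^*$. When the sum is real-valued, the reduction used in Lemma \ref{Lfinite} reaches all of $\dom\varphi$.

\begin{lemma}\label{Linf}
If $u_i\ge0$ are convex functions on $\R^n$ with real-valued sum $u$, then $\inf u=\sup_{J}\inf\sum_{i\in J}u_i$, where $J$ ranges over the finite index sets.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $R_i$ be the closed cone of directions in which $u_i$ is non-increasing. Suppose some $d\ne0$ lies in every $R_i$. Replace $u_i$ by the function $y\mapsto\lim_{t\to+\infty}u_i(y+td)$ on $d^\perp$. By dominated convergence neither side of the formula changes, and the induction hypothesis applies.

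Otherwise, compactness of the sphere gives a finite $J_0$ with $\bigcap_{i\in J_0}R_i=\{0\}$. Then $\sum_{i\in J_0}u_i$ has compact sublevel sets. Let $r$ exceed the right-hand side of the formula. The sets $\{\sum_{i\in J}u_i\le r\}$, $J\supset J_0$, are non-empty and compact, and they decrease with $J$. At a common point, $u\le r$. The opposite inequality is obvious.
\end{proof}

\begin{theorem}[Non-negative terms]
Let $X=\R^n$, let all $f_i$ be non-negative, and let $f$ be real-valued. Then zero duality gap holds at every $x^*\in\dom\varphi$, in particular at $x^*=0$. Stable zero duality gap holds if and only if $\dom\varphi=\dom f^*$. Stable strong duality holds if and only if (F) holds.
\end{theorem}

\begin{proof}
If $\varphi(x^*)<+\infty$, then $\sum_{i\in J_0}f_i-x^*+r\ge0$ for some $J_0\in\F(I)$ and $r\in\R$. Apply Lemma \ref{Linf} to this function and the $f_i$, $i\notin J_0$. It gives
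\[
f^*(x^*)=\inf_{J_0\subset J\in\F(I)}\Big(\sum_{i\in J}f_i\Big)^*(x^*).
\]
By Fenchel's duality theorem the right-hand side is at least $\varphi(x^*)$. This proves the first two assertions. The last is Theorem \ref{Tmain}, since (H2) and (K) are void.
\end{proof}

\begin{example}
Consider the least squares family $f_i=(\ip{v_i}{\cdot}-s_i)^2$, $i\geq1$, with all $v_i\ne0$ and $\sum_i(\|v_i\|^2+s_i^2)<\infty$. Both $\dom\varphi$ and $\dom f^*$ equal the span of the $v_i$, so stable zero duality gap always holds. Stable strong duality never does, because $I_+(x)$ is infinite outside a countable union of hyperplanes.
\end{example}

\begin{thebibliography}{99}
\bibitem{Cassels} J.W.S. Cassels, Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem, Math. Proc. Cambridge Philos. Soc. 78 (1975), 433--436.

\bibitem{DGLV} N. Dinh, M.A. Goberna, D.H. Long, M. Volle, Duality for constrained robust sum optimization problems, Math. Program. 189 (2021), 271--297.

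\bibitem{DGV1} N. Dinh, M.A. Goberna, M. Volle, Duality for the robust sum of functions, arXiv:1811.02522 (2018).

\bibitem{DGV2} N. Dinh, M.A. Goberna, M. Volle, Primal-dual optimization conditions for the robust sum of functions with applications, Appl. Math. Optim. 80 (2019), 643--664; arXiv:1911.02552.

\bibitem{GP} S. G{\l}\c{a}b, F. Prus-Wi\'sniowski, Achievement sets -- current results and open problems, arXiv:2512.17285 (2025).

\bibitem{HJV} A. Hantoute, A. Jourani, J. Vicente-P\'erez, Lebesgue infinite sums of convex functions: subdifferential calculus, J. Convex Anal. 30 (2023), 1053--1072.

\bibitem{HKL} A. Hantoute, A.Y. Kruger, M.A. L\'opez, Strong duality in infinite convex optimization, arXiv:2507.04217 (2025).

\bibitem{Kakeya} S. Kakeya, On the partial sums of an infinite series, T\^ohoku Sci. Rep. 3 (1914), 159--164.

\bibitem{LN} G. Li, K.F. Ng, On extension of Fenchel duality and its application, SIAM J. Optim. 19 (2008), 1489--1509.

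\bibitem{LV} D.T. Luc, M. Volle, Duality for optimization problems with infinite sums, SIAM J. Optim. 29 (2019), 1819--1843.

\bibitem{Rock} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Schneider} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

\bibitem{Starr} R.M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969), 25--38.

\bibitem{VZ} C. Vall\'ee, C. Z\u{a}linescu, Series of convex functions: subdifferential, conjugate and applications to entropy minimization, arXiv:1506.01216 (2015).

\bibitem{Zheng} X.Y. Zheng, A series of convex functions on a Banach space, Acta Math. Sinica (N.S.) 14 (1998), 77--84.
\end{thebibliography}
\end{document}
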